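\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{{\bf R}}
\def\T{{\rm T}}
\def\cO{{\mathcal O}}
\newcommand{\nn}[1]{\|#1\|_*}

\begin{document}
\title{A short proof of the iteration bounds for two arc-search infeasible interior-point algorithms for linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arc-search interior-point algorithms move along ellipses instead of lines. For two such algorithms with infeasible starting points, Yang gave the iteration bounds $\cO(n^{3/2}L)$ and $\cO(\sqrt nL)$, where $L$ is the logarithm of the required reduction of the gap and the residuals. We derive both bounds from one remainder estimate, using a weighted norm that is submultiplicative under componentwise products. Our assumptions are implied by Yang's, and our constants are explicit functions of the quantities on which his depend. One of these is a lower bound on the iterates. A two-variable example shows that it cannot be removed from the first bound. As in the original, the constant of the second bound also depends on the centrality of the iterates.
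\end{abstract}

{\bf Keywords:} Arc-search, infeasible interior-point method, iteration complexity, linear programming.

{\bf AMS subject classifications:} 90C05, 90C51.

\section{Introduction}

Interior-point methods that use second derivatives, such as Mehrotra's \cite{mehrotra}, work well in practice, but their analysis tends to be long. In the arc-search approach \cite{yang13}, the first two derivatives define an ellipse on which the next iterate is sought. Yang \cite{yang18} proposed two algorithms of this kind that accept infeasible starting points. His main result, Theorem 4.2 of \cite{yang18}, bounds the iterations of the first by $\cO(n^{3/2}L)$. His Theorem 5.1 gives $\cO(\sqrt nL)$ for the second, and this is the bound quoted for the solver ArcLP \cite{yang26}.

The proof of the main result in \cite{yang18} takes nine lemmas after a section of preparation. It splits the first derivative into the solutions of three auxiliary Newton systems, and the second derivative into two. It then bounds seven kinds of products and finds a separate step size for each acceptance condition. Later analyses of related algorithms \cite{iy23,iy24} retain the splitting or the product-by-product bounds. We know of no shorter proof of the theorem in the literature.

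This paper does without the auxiliary systems, the list of products, and the separate step sizes. We divide the derivatives by the current iterate and measure them in a norm whose weights are all at least one. Such a norm dominates every component and is submultiplicative, so vectors can be estimated as if they were numbers. If the first derivative has size $w$, then the second has size $\cO(w^2)$, and the error in the complementarity products is $\cO(w^3\alpha^3\mu)$. The centering term has order $\alpha^2\mu$ and absorbs this error when $\alpha$ is a small multiple of $w^{-3}$. Since $w=\cO(\sqrt n)$, the theorem follows. The complete argument is Lemmas \ref{deriv}, \ref{arc}, and \ref{step}, followed by a substitution.

Several ingredients are borrowed. Shifting the Newton direction to restore orthogonality is standard for infeasible methods \cite{kojima,mizuno,wright,zhang}. The exact expansion of the products along the ellipse is in \cite{yang18}; see also \cite{iy24,yy26}. Our norm is the customary primal-dual scaled norm, divided by $\sqrt{\theta\mu}$ and written in relative coordinates. The simplification comes from using its submultiplicativity and from keeping the whole error in one vector.

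Section 2 fixes the notation, and Section 3 proves the estimate along the arc. Sections 4 and 5 deduce the bounds for the two algorithms. Section 6, on which these proofs do not depend, examines the assumption on the iterates made in \cite{yang18} and again in \cite{yang22}. Section 7 concludes.

\section{Problem Descriptions}

For $A\in\R^{m\times n}$, $b\in\R^m$, and $c\in\R^n$, we consider the primal-dual pair
\begin{equation}\label{LP}
\min\{c^\T x:\ Ax=b,\ x\ge0\},\qquad
\max\{b^\T\lambda:\ A^\T\lambda+s=c,\ s\ge0\}.
\end{equation}
Products $fg$ and quotients $f/g$ of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The residuals and the duality measure are
\[
r_b=Ax-b,\qquad r_c=A^\T\lambda+s-c,\qquad \mu=x^\T s/n .
\]
The iteration index $k$ is omitted when only one iteration is discussed. The two algorithms search in
\[
{\mathcal F}_1=\{(x,\lambda,s):\ (x,s)>0,\ xs\ge\theta\mu e\},\qquad
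{\mathcal F}_2=\{(x,\lambda,s):\ (x,s)>0\},
\]
respectively, where $\theta\in(0,1)$. For a tolerance $\epsilon\in(0,1)$, put
\[
L=\max\left\{1,\ \log\frac{(x^0)^\T s^0}{\epsilon},\ \log\frac{\|r_b^0\|}{\epsilon},\ \log\frac{\|r_c^0\|}{\epsilon}\right\}.
\]
We number the assumptions as in \cite{yang18}.

\medskip\noindent{\bf Assumption 1:} {\it The rows of $A$ are linearly independent.}

\medskip\noindent{\bf Assumption 2:} {\it The pair (\ref{LP}) has an optimal solution.}

\medskip
In particular, some point $(\bar x,\bar\lambda,\bar s)$ satisfies $A\bar x=b$ and $A^\T\bar\lambda+\bar s=c$. We fix any such point.

\section{Arc-Search for Linear Programming}

Let $(x,s)>0$ and $\sigma\in(0,1]$. The two derivatives are defined by
\begin{align}
A\dot x&=r_b, & A^\T\dot\lambda+\dot s&=r_c, & s\dot x+x\dot s&=xs, \label{first}\\
A\ddot x&=0, & A^\T\ddot\lambda+\ddot s&=0, & s\ddot x+x\ddot s&=\sigma\mu e-2\dot x\dot s. \label{second}
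\end{align}
Both systems are uniquely solvable by Assumption 1. For an angle $\alpha\in(0,\pi/2]$, write
\[
t=\sin\alpha,\qquad h=1-\cos\alpha,\qquad\mbox{so that}\quad t^2=2h-h^2,\quad t^2/2\le h\le t^2 .
\]
The point of the arc at angle $\alpha$ is
\[
(x(\alpha),\lambda(\alpha),s(\alpha))=(x,\lambda,s)-t(\dot x,\dot\lambda,\dot s)+h(\ddot x,\ddot\lambda,\ddot s),
\]
and $\mu(\alpha)$ is its duality measure. By (\ref{first}) and (\ref{second}), its residuals are $(1-t)(r_b,r_c)$. After $k$ steps, therefore,
\begin{equation}\label{res}
(r_b^k,r_c^k)=\nu_k(r_b^0,r_c^0),\qquad \nu_k=\prod_{j<k}(1-\sin\alpha_j).
\end{equation}

\noindent{\bf Assumption 3:} {\it There is a constant $\beta>0$ such that $x^k\ge\beta\nu_ke$ and $s^k\ge\beta\nu_ke$ until termination.}

\medskip\noindent{\bf Assumption 4:} {\it Every $\nu_k$ is positive, that is, every $\alpha_k$ is less than $\pi/2$.}

\begin{remark}\label{weak}
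Assumption 3 of \cite{yang18} requires a positive lower bound on $x^k$ and $s^k$ themselves. It implies ours because $\nu_k\le1$. Our $\beta$ is the quantity of the same name in Section 4 of \cite{yang18}, where it enters the complexity bound through $C_1=1/\beta$.
\end{remark}

For the rest of this section, fix an iterate in ${\mathcal F}_1$. In terms of the relative derivatives
\[
u=\dot x/x,\qquad v=\dot s/s,\qquad U=\ddot x/x,\qquad V=\ddot s/s,
\]
the last equations of (\ref{first}) and (\ref{second}) read
\begin{equation}\label{rel}
u+v=e,\qquad U+V=\frac{\sigma\mu e}{xs}-2uv .
\end{equation}
We measure vectors by
\[
\nn f^2=\sum_{i=1}^n\frac{x_is_i}{\theta\mu}\,f_i^2,\qquad\mbox{and set}\quad N=\nn e=\sqrt{n/\theta}\ge1 .
\]
The weights are at least one. This and the Cauchy--Schwarz inequality give
\begin{equation}\label{alg}
\|f\|_\infty\le\nn f,\qquad \nn{fg}\le\nn f\nn g,\qquad \|xsfg\|_1\le\theta\mu\nn f\nn g .
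\end{equation}
The inner product belonging to this norm is $(xf)^\T(sg)/(\theta\mu)$. Hence, by Pythagoras,
\begin{equation}\label{orth}
xf\in\ker A,\quad sg\in{\rm range}\,A^\T\quad\Longrightarrow\quad \nn f,\ \nn g\le\nn{f+g}.
\end{equation}

\begin{lemma}\label{deriv}
Let $p=\nu(x^0-\bar x)/x$, $q=\nu(s^0-\bar s)/s$, and $w\ge N+2\nn p+2\nn q$. Then
\[
\nn u,\ \nn v\le w,\qquad \nn U,\ \nn V\le3w^2 .
\]
\end{lemma}
\begin{proof}
By (\ref{first}) and (\ref{res}), the vector $\dot x-\nu(x^0-\bar x)$ lies in $\ker A$, and $\dot s-\nu(s^0-\bar s)$ lies in the range of $A^\T$. So (\ref{orth}) applies to $u-p$ and $v-q$, whose sum is $e-p-q$. The triangle inequality gives the first claim.

Next, $\nn{\mu e/(xs)}^2=\sum_i\mu/(\theta x_is_i)\le n/\theta^2\le w^4$. Thus (\ref{rel}) and (\ref{alg}) give $\nn{U+V}\le w^2+2w^2$, and (\ref{orth}) applies to $U$ and $V$ by (\ref{second}).
\end{proof}

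\begin{lemma}\label{arc}
Let $w$ be as in Lemma \ref{deriv}, let $\rho\in(0,1)$, and let $t\le(1-\rho)/(10w)$. Then $x(\alpha)\ge\rho x$, $s(\alpha)\ge\rho s$, and
\begin{equation}\label{key}
x(\alpha)s(\alpha)=(1-t)xs+\sigma\mu h\,e+E,\qquad \|E\|_1\le7\theta w^3t\,\mu h .
\end{equation}
\end{lemma}
\begin{proof}
We have $x(\alpha)=x(e-tu+hU)$ and $s(\alpha)=s(e-tv+hV)$. By (\ref{alg}), every component of either bracket differs from $1$ by at most $tw+3t^2w^2\le1-\rho$. This proves the first two claims. Multiplying the brackets and using (\ref{rel}) and $t^2-2h=-h^2$, we obtain the identity in (\ref{key}) with
\[
E=xs\left[h^2(UV-uv)-th(uV+vU)\right].
\]
Since $h\le t^2$, $w\ge1$, and $10tw\le1$, the last inequality of (\ref{alg}) yields
\[
\|E\|_1\le\theta\mu h\,(10t^2w^4+6tw^3)\le7\theta w^3t\,\mu h. \qedhere
\]
\end{proof}

\section{Algorithm 1}

The first algorithm of \cite{yang18} keeps its iterates in ${\mathcal F}_1$. As in Section 6.1 there, $\theta$ is taken small enough that the initial point belongs to this set.

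\begin{algorithm}\label{A1}
Parameters: $\epsilon,\theta,\rho\in(0,1)$ and $0<\sigma_{\min}<\sigma_{\max}<1$.\\
Initial point: $(x^0,0,s^0)\in{\mathcal F}_1$. For $k=0,1,2,\ldots$:
\begin{itemize}
\item[] Step 0: Stop if $\|r_b^k\|$, $\|r_c^k\|$, and $\mu_k$ are all at most $\epsilon$.
\item[] Step 1: Solve (\ref{first}) and (\ref{second}), the latter as a function of $\sigma$. Put $\phi_k=\min\{\rho\min_ix_i^k,\nu_k\}$ and $\psi_k=\min\{\rho\min_is_i^k,\nu_k\}$.
\item[] Step 2: Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and an angle $\alpha=\alpha_k$ such that
\begin{gather}
x(\alpha)\ge\phi_ke,\qquad s(\alpha)\ge\psi_ke,\qquad \mu(\alpha)<\mu_k, \label{test1}\\
x(\alpha)s(\alpha)\ge\theta\mu(\alpha)e. \label{test2}
\end{gather}
\item[] Step 3: Take $(x(\alpha_k),\lambda(\alpha_k),s(\alpha_k))$ as the next iterate.
\end{itemize}
\end{algorithm}

We call a pair $(\sigma,\alpha)$ \emph{admissible} if it meets the conditions of Step 2. One restriction on the angle secures all of them.

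\begin{lemma}\label{step}
At an iterate in ${\mathcal F}_1$, let $w$ be as in Lemma \ref{deriv}, and put
\begin{equation}\label{tau}
\tau=\frac{\min\{1-\rho,\ (1-\theta)\sigma_{\min}\}}{10w^3}.
\end{equation}
Every pair with $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and $0<t\le\tau$ is admissible and satisfies
\[
(1-t)\mu\le\mu(\alpha)\le(1-t/2)\mu .
\]
\end{lemma}
\begin{proof}
Lemma \ref{arc} gives $x(\alpha)\ge\rho x\ge\phi_ke$, $s(\alpha)\ge\rho s\ge\psi_ke$, and $\|E\|_1\le(1-\theta)\sigma\mu h$. Let $\bar E$ be the mean of the components of $E$. Averaging (\ref{key}) gives
\begin{equation}\label{mean}
\mu(\alpha)=(1-t)\mu+\sigma\mu h+\bar E .
\end{equation}
This lies between $(1-t)\mu$ and $(1-t+2t^2)\mu\le(1-t/2)\mu$. In $E_i-\theta\bar E$, every component of $E$ has a coefficient in $[-1,1]$. Therefore
\[
x_i(\alpha)s_i(\alpha)-\theta\mu(\alpha)\ge(1-t)(x_is_i-\theta\mu)+(1-\theta)\sigma\mu h-\|E\|_1\ge0 . \qedhere
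\]
\end{proof}

Arbitrarily short steps are admissible. An iteration bound, here as in \cite{yang18}, must therefore refer to steps that achieve a fixed fraction of the progress shown to be available. To state this precisely, call $\tau\in(0,1/10]$ \emph{safe} if, at every iteration, all pairs with $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and $0<t\le\tau$ are admissible and give $\mu(\alpha)\le(1-t/2)\mu$. We ask of the chosen steps that
\begin{equation}\label{progress}
\sin\alpha_k\ge\eta\tau,\qquad \mu_{k+1}\le(1-\eta\tau)\mu_k
\end{equation}
for some fixed $\eta\in(0,1]$. By (\ref{res}), all three quantities in Step 0 then shrink by the factor $1-\eta\tau$ or better at each iteration. So the algorithm stops within $\lceil L/(\eta\tau)\rceil$ iterations.

If $\tau$ is safe, the choice $\sin\alpha_k=\tau$ satisfies (\ref{progress}) with $\eta=1/2$. One need not know $\tau$, however. Try $\alpha=\pi/4,\pi/8,\ldots$ and accept the first admissible angle with $\mu(\alpha)\le(1-t/2)\mu$. Either this angle is $\pi/4$, or its double was rejected and $2\sin\alpha\ge\sin2\alpha>\tau$. Thus backtracking satisfies (\ref{progress}) with $\eta=1/4$ for every safe $\tau$.

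The last assumption is made in \cite{yang18} for the Euclidean norm. The maximum norm is enough here.

\medskip\noindent{\bf Assumption 5:} {\it $\|(x^0-\bar x,\,s^0-\bar s)\|_\infty\le M$ for a constant $M$.}

\begin{theorem}[Theorem 4.2 of \cite{yang18}]\label{main}
Under Assumptions 1--5, the length
\[
\tau=\frac{\theta^{3/2}\min\{1-\rho,\ (1-\theta)\sigma_{\min}\}}{10\,(1+4M/\beta)^3\,n^{3/2}}
\]
is safe for Algorithm \ref{A1}. With any steps satisfying (\ref{progress}), and in particular with backtracking, the algorithm stops in $\cO(n^{3/2}L)$ iterations.
\end{theorem}
\begin{proof}
By Assumptions 3 and 5, the components of $p$ and $q$ are at most $M/\beta$ in absolute value. Hence $\nn p,\nn q\le(M/\beta)N$, and Lemma \ref{step} applies at every iteration with $w=(1+4M/\beta)\sqrt{n/\theta}$.
\end{proof}

\begin{remark}\label{rho}
Lemma 4.1 of \cite{yang18} obtains a value of $\beta$ from the hypothesis that $1-\sin\alpha_k\le\rho$ for all $k$. That case is covered too. Let $\beta$ be the least of $1$ and the components of $x^0$ and $s^0$. If $x^k\ge\beta\nu_ke$, then $\phi_k\ge\rho\beta\nu_k\ge\beta\nu_{k+1}$, and likewise for $s$. So Assumption 3 follows by induction.
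\end{remark}

\section{Algorithm 2}

The second algorithm of \cite{yang18} searches in ${\mathcal F}_2$.

\begin{algorithm}\label{A2}
Start from $(x^0,0,s^0)\in{\mathcal F}_2$ and proceed as in Algorithm \ref{A1}, omitting condition (\ref{test2}).
\end{algorithm}

Now $\theta$ is not a parameter. Theorem 5.1 of \cite{yang18} concerns a finite run, and its proof treats as a constant a number $\theta\in(0,1)$ such that
\begin{equation}\label{central}
x^ks^k\ge\theta\mu_ke\quad\mbox{throughout the run}
\end{equation}
(see Corollary 5.1 there). Every finite run has such a number. We keep it visible in the bound.

\begin{theorem}[Theorem 5.1 of \cite{yang18}]\label{main2}
Under Assumptions 1--5, and with $\theta$ as in (\ref{central}), the length
\[
\tau=\frac{1-\rho}{10\,(1+4M/\beta)^2}\sqrt{\frac\theta n}
\]
is safe for Algorithm \ref{A2}. With any steps satisfying (\ref{progress}), and in particular with backtracking, the run has $\cO(\sqrt{n/\theta}\,L)$ iterations.
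\end{theorem}
\begin{proof}
Take $w=(1+4M/\beta)N$ as before. Then $\tau=(1-\rho)N/(10w^2)\le(1-\rho)/(10w)$. For $t\le\tau$, Lemma \ref{arc} gives the first two conditions of (\ref{test1}). Averaging (\ref{key}) and using $\theta/n=N^{-2}$ gives
\[
\frac{\mu(\alpha)}\mu\le1-t+t^2+\frac{7w^3t^3}{N^2}\le1-t+\frac t{10}+\frac{7t}{100w}\le1-\frac t2 . \qedhere
\]
\end{proof}

\begin{remark}
Finiteness of a run does not bound $\theta$ from below uniformly in $n$ and $\epsilon$. Neither this argument nor the one in \cite{yang18} gives a worst-case $\cO(\sqrt nL)$ bound with a constant independent of the run, and we do not claim one.
\end{remark}

\section{The role of Assumption 3}

Assumption 3 concerns the iterates rather than the data, so one may ask whether Theorem \ref{main} holds with a constant free of $\beta$. It does not. Consider
\begin{equation}\label{example}
\min\ x_1+x_2\quad\mbox{subject to}\quad x_1-\epsilon x_2=-\epsilon,\quad x\ge0,
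\end{equation}
with $x^0=s^0=e$, $\lambda^0=0$, and tolerance $\epsilon$. Assumptions 1 and 2 hold. The feasible point $\bar x=(0,1)$, $\bar\lambda=0$, $\bar s=e$ is at Euclidean distance $1$ from the start, so Assumption 5 holds uniformly in $\epsilon$, in either norm. For small $\epsilon$ we have $L=\log(2/\epsilon)$.

\begin{proposition}\label{lower}
Fix $\theta$, $\rho$, $\sigma_{\min}$, and $\sigma_{\max}$. As $\epsilon\to0$, Algorithm \ref{A1} needs $\Omega(L^{3/2})$ iterations to reach $\|r_b\|\le\epsilon$ on (\ref{example}), whichever admissible pairs it chooses.
\end{proposition}
\begin{proof}
Here $r_b=\nu$ and $r_c=0$, so that
\[
x_1-\epsilon x_2=\nu-\epsilon,\qquad \epsilon s_1+s_2=1+\epsilon .
\]
While $\nu>\epsilon$, put $y=\nu/(\nu-\epsilon)>1$, $a=ty$, and $g_i=x_is_i\in[\theta\mu,2\mu]$. A superscript $+$ refers to the next iterate; thus $\nu^+-\epsilon=(1-a)(\nu-\epsilon)$. Define the positive constants
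\[
c_1=\min_{0\le t\le1}\left\{(1-t)\theta+\tfrac12\sigma_{\min}t^2\right\},\qquad
c_0=\frac{\theta c_1}{20},\qquad \gamma=\frac{c_0(1-\sigma_{\max})}8 .
\]
Call an iterate \emph{regular} if $\nu>\epsilon$, $\mu\le\nu^{4\gamma}$, and $y\le\epsilon^{-\gamma}$. The initial point is regular for small $\epsilon$. The estimates below hold as $\epsilon\to0$, uniformly over regular iterates and admissible pairs.

\emph{The derivatives.} At a regular iterate, $x_1\ge\nu/y$ gives $\epsilon\mu/x_1\le\epsilon\nu^{4\gamma-1}y\le\epsilon^{3\gamma}$. Hence $\epsilon s_1\le2\epsilon^{3\gamma}$, $s_2\ge1/2$, and $x_2\le4\mu$. So both $\kappa=\epsilon x_2/x_1$ and $\kappa'=\epsilon s_1/s_2$ are at most $4\epsilon^{3\gamma}$. The first two equations of (\ref{first}) and of (\ref{second}) give
\[
u_1-\kappa u_2=(1-\kappa)y,\qquad v_2=-\kappa'v_1,\qquad U_1=\kappa U_2,\qquad V_2=-\kappa'V_1 .
\]
Together with (\ref{rel}), they yield
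\[
v_1=\frac{(1-\kappa)(1-y)}{1+\kappa\kappa'},\qquad
V_1=\frac{f_1-\kappa f_2}{1+\kappa\kappa'},\qquad\mbox{where } f_i=\frac{\sigma\mu}{g_i}-2u_iv_i .
\]
Up to errors $\cO(\epsilon^{3\gamma}y^2)=o(1)$, we therefore have
\[
u=(y,1),\quad v=(1-y,0),\quad U=\Big(0,\frac{\sigma\mu}{g_2}\Big),\quad V=\Big(\frac{\sigma\mu}{g_1}+2y(y-1),\,0\Big).
\]

\emph{One step.} From $0<x_1^+/x_1=1-a+o(t)$ we get $a\le1+o(1)$. Since $hy^2\le a^2$, all ratios $x_i^+/x_i$ and $s_i^+/s_i$ are bounded, and
\begin{equation}\label{products}
g_1^+=(1-a)B+o(t\mu),\qquad g_2^+=(1-t)g_2+\sigma\mu h+o(t\mu),
\end{equation}
where $B=g_1[1+(y-1)t+2hy(y-1)]+\sigma\mu h$ satisfies $0<B\le(9+o(1))\mu$. Condition (\ref{test2}) gives $g_1^+\ge\theta g_2^+/2\ge(\theta c_1/2-o(1))\mu$. It follows that $1-a\ge c_0$ for small $\epsilon$. Now
\[
(1-a)[1+(y-1)t+2hy(y-1)]=1-t+y(y-1)(h^2-2ha)
\]
and $h\le a$, so
\begin{equation}\label{loss}
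g_1^+\le[1-t-y(y-1)ha]\,g_1+\sigma\mu h+o(t\mu).
\end{equation}
Add the formula for $g_2^+$, and use $h\le t$ and $-\log(1-t)\le t/c_0$. This gives
\[
\mu^+/\mu\le1-\tfrac12(1-\sigma_{\max})t=1-4\gamma t/c_0\le(1-t)^{4\gamma}.
\]
Hence $\nu^+>\epsilon$ and $\mu^+\le(\nu^+)^{4\gamma}$. Also $y^+=y(1-t)/(1-a)$, so
\begin{equation}\label{growth}
0\le\log(y^+/y)\le a/c_0 .
\end{equation}

\emph{The count.} Regularity can thus first fail only through the condition on $y$. Before a run reaches $\nu\le\epsilon$, it has a first index $l$ with $y_l>\epsilon^{-\gamma}$, and all earlier iterates are regular. Let $j$ be the first index with $y_j\ge2$. By (\ref{growth}), $y_j=\cO(1)$ and $\sum a_k=\Omega(L)$, where sums run over $j\le k<l$.

In this range, $t_k\le1/2$ and $y_k(y_k-1)h_k\ge a_k^2/4$. Moreover, $\sum t_k\le\log(\nu_j/\nu_l)\le\log2$, because $\epsilon<\nu_l\le\nu_j\le2\epsilon$. By (\ref{products}) and (\ref{loss}), step $k$ lowers $\log(g_1/g_2)$ by at least $a_k^3/4-\cO(t_k)$. But $g_1/g_2$ stays in $[\theta/2,2/\theta]$, so $\sum a_k^3=\cO(1)$. H\"older's inequality,
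\[
\sum a_k\le(l-j)^{2/3}\Big(\sum a_k^3\Big)^{1/3},
\]
now gives $l-j=\Omega(L^{3/2})$.
\end{proof}

In particular, the hypothesis in Remark \ref{rho}, which forces $\nu_k\le\rho^k$, cannot always be met. The exponent $3/2$ of $L$ is the one in the upper bound of Monteiro, Adler, and Resende \cite{mar} for their second-order method without centering. An earlier example in which a neighborhood forces a Mehrotra-type method into short steps is given in \cite{spt}.

Polynomiality itself needs no assumption on the iterates if the initial point is large enough. The next result combines Lemma \ref{step} with the classical estimate for infeasible methods \cite[Lemma 6.3]{wright}, whose proof we include.

\begin{proposition}\label{uncond}
Let Assumptions 1 and 2 hold, and let $(x^*,s^*)\le\omega(x^0,s^0)$ for an optimal solution and some $\omega\ge1$. Define $\tau$ by (\ref{tau}) with $w=7\omega^2n/\theta$. Then the steps $\sin\alpha_k=\tau$ are admissible, and Algorithm \ref{A1} with these steps stops in $\cO(\omega^6n^3L)$ iterations. The constant depends only on $\theta$, $\rho$, and $\sigma_{\min}$.
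\end{proposition}
\begin{proof}
Take the optimal solution as $(\bar x,\bar\lambda,\bar s)$. Suppose inductively that the iterate is in ${\mathcal F}_1$ and that $\mu\ge\nu\mu_0$. Put $(\tilde x,\tilde s)=\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$. By (\ref{res}), $(x-\tilde x)^\T(s-\tilde s)=0$. Since $(x^*)^\T s^*=0$, we obtain
\[
\nu(s^\T x^0+x^\T s^0)\le s^\T\tilde x+x^\T\tilde s=n\mu+\tilde x^\T\tilde s\le n\mu+2\omega\nu n\mu_0\le3\omega n\mu .
\]
The weights of $\nn\cdot$ are at least one, so $\nn f\le\|xsf\|_1/(\theta\mu)$. Also $|x^0-x^*|\le\omega x^0$ and $|s^0-s^*|\le\omega s^0$. Hence $\nn p+\nn q\le3\omega^2n/\theta$, and $w$ meets the requirement of Lemma \ref{deriv}. Lemma \ref{step} now continues the induction and gives (\ref{progress}) with $\eta=1/2$.
\end{proof}

\section{Conclusions}

Both iteration bounds of \cite{yang18} follow from the estimate (\ref{key}). Comparing its remainder with the centering term gives the exponent $3/2$ of $n$. Comparing the mean of the remainder with the first-order decrease of $\mu$ gives the exponent $1/2$, for fixed centrality. The lower bound on the iterates cannot be dropped from the first result, although a sufficiently large starting point gives a polynomial bound without it.

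\end{document}
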